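# Temporal Configuration Model: Sharp Granularity Thresholds for Egocentric Data and the Gain from Linked Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how coarsely in time a cohort can be observed while the step-by-step dynamics of a temporal configuration model remain estimable. The dyad persistence distribution is nonparametric. We assume that it has a polynomial lower density bound near one, and that edge lifetimes have a bounded moment of order $\alpha\in(1,2]$. The cohort consists of $M$ nodes in a sparse network of at least $M^3$ nodes, followed for at most $M^{1/10}$ steps. From contact lists taken at least $\Delta$ steps apart, on schedules that may differ between participants, uniformly consistent estimation is possible if and only if $\Delta=o(\log^3M)$. If all contacts within each window are also listed, it is possible if and only if $\Delta=o(\log^{1+2\alpha}M)$. We find the minimax Wasserstein rate in both cases. If, in addition, one initial contact of each participant is enrolled, windows as long as a small power of $M$ give the same Wasserstein rate as continuous monitoring. For networks started in equilibrium, the same thresholds govern the early-stage SIR reproductive number.

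## 1 Introduction

Contact networks are rarely observed at the speed at which they change. Surveys reach participants only occasionally, and sensor records are often merged into daily or weekly networks. Coarse records are cheaper and less intrusive, but an infection can pass along a contact that begins and ends between two observations.

Le, Hambridge and Onnela introduced the temporal configuration model (TCM), in which each edge persists with its own probability and broken edges are rewired at random [1]. They asked how much temporal granularity is needed to capture a spreading process, and how much temporal information is needed to retrieve the generative model. They estimated moments of the persistence distribution from consecutive networks and computed a reproductive number for constant persistence. The effect of observing the network more slowly than it evolves was left unquantified.

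That effect has mostly been studied by coarsening a network and measuring the change in a process run on it [2–5]. Such studies assess particular approximations, rather than the best possible use of the coarse data. Parametric inference is available for dynamic graphs with independent edges [6, 7]. The closest statistical work concerns renewal processes under periodic inspection [8–10] and compound Poisson processes sampled at a growing step [11–13]. To our knowledge, none of these works gives a necessary and sufficient sampling interval for a temporal network model.

We give such conditions for a cohort of $M$ participants in a much larger TCM, under the assumptions of Section 2.1. Let $L=\log M$, and let $\Delta$ be the smallest gap between observations of a participant. Each design has an index $n$. The best possible Wasserstein error for the persistence distribution is of order $1/n$, and, in equilibrium, the best possible error for the reproductive number is $e^{-\Theta(n)}$.

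| Design | Index $n$ (when at least 1) | Uniform consistency |
|---|---|---|
| 1. Snapshots | $n_1=L\min(1,L/\Delta)^{1/2}$ | if and only if $\Delta=o(L^3)$ |
| 2. Aggregated windows | $n_2=L\min(1,L/\Delta)^{1/(2\alpha)}$ | if and only if $\Delta=o(L^{1+2\alpha})$ |
| 3. Aggregated windows for linked pairs | $n_3=L$, for $\Delta\le M^c$ | holds for $\Delta\le M^c$ |

When $L\ll\Delta\ll L^3$, with high probability no edge of persistence below $1/2$ appears in two snapshots of a participant. The distribution of these edges can nevertheless be recovered. Since degrees are conserved, short ties occupy the time between the end of one long tie and the start of the next, and so they affect the observed succession of long ties.

Linking participants has a much larger effect. Following $M$ initially connected pairs instead of unrelated individuals raises the admissible window from a power of $\log M$ to a power of $M$. In particular, complete aggregated networks tolerate polynomially long windows.

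Our proofs use several known methods: moment matching with Chebyshev polynomials [14], the passage from moments to Wasserstein distance [15], and the recovery of a locally smooth function from its spectral coefficients [16]. Limits on extrapolating a survival curve alone are studied in [17]. The main new steps are the three inversion arguments in Section 2.2 and the lower bound in Section 3, which covers a participant's entire record.

## 2 Temporal Network Model

### 2.1 Model Specification

The network has $N$ nodes with known degrees, and $G_0$ is a configuration model graph. The dyads have independent persistence probabilities with law $W$, fixed over time. To obtain $G_t$, we keep each edge of $G_{t-1}$ with its persistence probability and match the freed stubs uniformly. This is Model 2 of [1] with fixed probabilities. We retain loops and multiple edges, so degrees are conserved exactly.

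Write $\mu[h]=\int h\,d\mu$. Fix $\alpha\in(1,2]$ and $B\ge10$, and let $\mathcal W$ be the set of laws on $[0,1)$ satisfying
$$W[(1-p)^{-\alpha}]\le B,\qquad W(dp)\ge B^{-1}(1-p)^B\,dp\ \text{ on }[1/2,1).\tag{1}$$
The first condition bounds a moment of the edge lifetime, and the second ensures that long-lived ties exist. Every Beta$(a,b)$ law with $b>\alpha$ belongs to $\mathcal W$ for large $B$. For $\alpha<1.074$, this includes the Beta$(0.975,1.074)$ law fitted in [1].

Let $1/\rho=W[1/(1-p)]\le B$ be the mean lifetime. We allow two known types of start. In the *fresh start* of [1], the dyads present in $G_0$ have law $W_0=W$. In the *equilibrium start*, they instead have law $W_0=W^{\rm eq}:=\rho W(dp)/(1-p)$. In both cases $W_0\ge\rho W$ and $W_0[(1-p)^{1-\alpha}]\le B$.

A study follows $M$ fixed participants. We assume that $N\ge M^3$, that all degrees lie between 1 and $D=M^{1/10}$, and that the average degree is at most $B$ in both the network and the cohort. Each participant has a schedule $0=t_0<t_1<\dots\le T=\lfloor M^{1/10}\rfloor$, fixed in advance, with gaps of at least $\Delta$. Non-participants are recorded under consistent pseudonyms, that is, up to relabeling.

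- **Design 1** records the participant's contact list at each scheduled time.
- **Design 2** also records all contacts during each window $[t_{j-1},t_j]$, without times or durations.
- **Design 3** also enrolls one uniformly chosen initial contact of each participant, called the partner, and records the same information for the partner on the same schedule.

Fix $r\in[1/2,1)$. Positive constants $c,C$ may change from line to line and depend only on $\alpha,B,r$. We take $M$ large. All $o(1)$ terms are uniform over $\mathcal W$, $\Delta$ and the schedules.

The *stub chain* starts from $p\sim W_0$. At each step it stays at $p$ with probability $p$, and otherwise *breaks* and draws a new state from $W$. Put $m_t=W[p^t]$ and $f_t=m_{t-1}-m_t$. Let $u_t$ be the probability of a break $t$ steps after a given break, with $u_0=1$. Define
$$\Phi_\mu(z)=\mu\Big[\frac1{1-zp}\Big],\qquad F_p(z)=\frac{z(1-p)}{1-zp}.$$
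The generating functions of $m_t$, $f_t$ and $u_t$ are
$$\Phi=\Phi_W,\qquad F=W[F_p]=1-(1-z)\Phi,\qquad U=\frac1{1-F}.$$
We define $m^0_t,f^0_t,F^0$ in the same way from $W_0$.

**Lemma 2.1.** *We have $\rho\le u_t\le1$, and $m_t,m_t^0,f_t^0\ge ct^{-C}$ for $t\ge1$. On $\mathcal D=\{|z|\le2,\ |\arg(z-1)|\ge\pi/4\}$,*
$$|1-zp|\ge c(1-p+|1-z|),\qquad |F_p|\le C,\qquad c\le|\Phi|\le C,$$
$$|\Phi-1/\rho|+|F^0-1|\le C|1-z|^{\alpha-1}.$$

*Proof:* In $L^2(W^{\rm eq})$, the transition operator $Q$ of the stub chain satisfies $\langle g,Qh\rangle=W^{\rm eq}[pgh]+\rho W[g]W[h]$. It is therefore symmetric and positive semidefinite, with $Q1=1$. For $t\ge1$,
$$u_t=\rho^{-1}\langle1-p,Q^{t-1}(1-p)\rangle\ge\rho^{-1}\langle1-p,1\rangle^2=\rho.$$
The polynomial bounds follow by integrating (1) over $1/(4t)\le1-p\le1/(2t)$.

For $z\in\mathcal D$, the numbers $1-zp=(1-p)+p(1-z)$ have modulus at most 3 and lie in the cone spanned by $1$ and $1-z$, whose opening is at most $3\pi/4$. This gives the first three bounds. For the last one, use
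$$\Phi-\frac1\rho=-W\Big[\frac{p(1-z)}{(1-p)(1-zp)}\Big],\qquad 1-F^0=W_0\Big[\frac{1-z}{1-zp}\Big],$$
together with $|1-z|/|1-zp|\le C(|1-z|/(1-p))^{\alpha-1}$. $\square$

Call the participants and their enrolled partners *tracked*.

**Lemma 2.2.** *The TCM can be coupled with stub chains, one for each tracked stub, that are independent except that the two stubs initially joining a participant and a partner share their first lifetime. With probability $1-o(1)$, their break times agree with those of the TCM up to time $T$, and all other edges at tracked nodes up to time $T$ lead to distinct untracked nodes.*

*Proof:* Reveal a dyad's persistence when it first forms, and sample each edge's lifetime at its creation. Let $X_t$ be the number of stubs matched at time $t$, so $X_0\ge N$. Call an edge repeated if its dyad carries another edge created at the same time or earlier.

At time $t$, at most $X_tD^2T$ pairs of free stubs belong to old dyads, and each is matched with probability $1/(X_t-1)$. There are at most $X_t^2D^2$ possible pairs of parallel new edges, each with probability $O(X_t^{-2})$. The expected number of repeated edges per step is therefore $O(D^2T)$.

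The remaining new edges have conditionally independent lifetimes with law $f$, or $f^0$ at time 0. Hence
$$X_t=X_0f_t^0+\sum_{0<s<t}X_sf_{t-s}+\xi_t,\qquad E|\xi_t|\le CT(\sqrt{X_0}+D^2T).$$
Solving this renewal equation gives $X_t=\sum_{s=1}^t(X_0f_s^0+\xi_s)u_{t-s}$. Since $f_1^0\ge\rho$, we have $X_t\ge\rho^2X_0-\sum_{s\le T}|\xi_s|$. By Markov's inequality, $\min_{t\le T}X_t\ge cN$ with probability $1-o(1)$.

At each step, match the tracked stubs first. There are $O(MDT)$ such matches. Only $O(MD^2T)$ stubs belong to nodes that are tracked or have already met a tracked node. While $X_t\ge cN$, the probability of ever choosing one of these is $O(M^2D^3T^2/N)=o(1)$. Until that happens, every new edge at a tracked node uses a new dyad, so its persistence and lifetime can be read from the corresponding stub chain. $\square$

### 2.2 Inference

We use the following classical facts [18, 19].

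*Propagation of smallness.* Let $K$ be a compact subset of a bounded planar domain, and let $c_0>0$. There is $c'>0$ such that an analytic function bounded by 1 on the domain, and by $\varepsilon\le1$ on a curve in $K$ of diameter at least $c_0$, is bounded by $\varepsilon^{c'}$ on $K$. This combines the two-constants theorem, the Beurling–Nevanlinna estimate and Harnack's inequality.

*Polynomials.* The maximum of a polynomial of degree $k$ on an interval is at most $k+1$ times its root mean square there. If it is bounded by 1 on $[-1,1]$, it is bounded by $(2|x|)^k$ at real $x$ with $|x|\ge1$. If it is bounded by 1 on $[0,1]$, its coefficients have absolute sum at most $C^k$. Every 1-Lipschitz function on $[0,1]$ is within $C/k$ of a polynomial of degree $k$ (Jackson's theorem). We write $\mathsf T_k$ for the Chebyshev polynomial.

Let $d_1$ be the 1-Wasserstein distance, and let $\|\mu\|_r=\sup_{|z|\le r}|\Phi_\mu(z)|$. A tilde marks quantities belonging to a second law $\tilde W\in\mathcal W$.

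**Lemma 2.3.** *Let $\mu=\tilde W-\kappa W$ with $0<\kappa\le B$. Let $\ell$ be large and $\ell^{-4}\le\delta\le(1-r)/2$. Suppose $|\Phi_\mu|\le e^{-\ell}$ on a curve of diameter at least $c_0\delta$ that lies within $\delta/c_0$ of 1 and at distance at least $c_0\delta$ from $[1,\infty)$. Then, with $n=\ell\sqrt\delta$ and constants also depending on $c_0$,*
$$|\kappa-1|+\|\tilde W-W\|_r\le Ce^{-cn},\qquad d_1(\tilde W,W)\le C/n.$$

*Proof:* For bounded $z$ we have $|\Phi_\mu(z)|\le C/\operatorname{dist}(z,[1,\infty))$. Put $z_0=1-\delta$. Propagation of smallness, applied to $c\delta\Phi_\mu(1-\delta\zeta)$, gives $|\Phi_\mu|\le e^{-c\ell}$ on $|z-z_0|\le\delta/2$.

Let $Y=\delta p/(1-z_0p)\in[0,1]$ and $Y_z=\delta/(z-z_0)$. Then $1-zp=(1-z_0p)(1-Y/Y_z)$. Expanding in $z-z_0$, Cauchy's estimate gives
$$\big|\mu[Y^j/(1-z_0p)]\big|\le2^je^{-c\ell}\qquad(j\ge0).$$

Now let $|z|\le r$ and $R(Y)=\mathsf T_k(1-2Y)$. We have $|Y_z|\le1$ and $\operatorname{Re}(1-2Y_z)\ge1+\delta$. Since $\mathsf T_k$ has real zeros, $|R(Y_z)|\ge\mathsf T_k(1+\delta)\ge\frac12e^{ck\sqrt\delta}$. Write
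$$\frac1{1-zp}=\frac1{1-z_0p}\cdot\frac{1-R(Y)/R(Y_z)}{1-Y/Y_z}+\frac{R(Y)}{(1-zp)R(Y_z)}.$$
The second factor of the first term is a polynomial in $Y$ of degree below $k$, whose coefficients have absolute sum at most $C^k$. Thus $|\Phi_\mu(z)|\le C^ke^{-c\ell}+Ce^{-ck\sqrt\delta}$. Taking $k$ to be a small multiple of $\ell$ gives $\|\mu\|_r\le Ce^{-cn}$. The first claim follows because $\Phi_\mu(0)=1-\kappa$.

Cauchy's estimate now gives $|m_j-\tilde m_j|\le C2^je^{-cn}$. By Jackson's theorem, $d_1\le C/j+C^je^{-cn}$ for all $j\ge1$. Take $j=\lceil c'n\rceil$ with $c'$ small. $\square$

An estimator $\hat W\in\mathcal W$ has *accuracy $n$* if, with probability $1-o(1)$,
$$d_1(\hat W,W)\le C/n,\qquad\|\hat W-W\|_r\le Ce^{-cn},$$
and, under the equilibrium start, $|\hat\rho-\rho|\le Ce^{-cn}$. In particular, each fixed moment of $W$ is then estimated with error $O(e^{-cn})$.

All our estimators have the same form. At least $cM$ participants share a degree $d\le2B$. For each design we specify at most $L^C$ events, each observed on at least $M/L^C$ of these participants or their pairs. Let $\hat W$ be any member of $\mathcal W$ whose stub-chain probabilities are within $M^{-1/3}$ of all the observed frequencies, chosen arbitrarily if none exists. By Lemma 2.2 and Hoeffding's inequality, the true law qualifies with probability $1-o(1)$. It therefore suffices to compare two laws $W,\tilde W$ whose event probabilities differ by at most $2M^{-1/3}$.

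**Design 1:** We ask whether a contact list stays unchanged during two periods separated by one gap.

**Theorem 2.4.** *Let $\Delta\le L^3$. In Design 1, accuracy $n_1$ is attainable with at most four snapshots per participant. With a common, equally spaced schedule, accuracy $n_1/(\log L)^{3/2}$ is attainable.*

*Proof:* Replacing $\Delta$ by a multiple in $[L,2L]$ if necessary, assume $L\le\Delta\le L^3$.

*Step 1: the observed probabilities.* Let $J(a,b)$ be the probability that a stub chain has no break in $(0,a]$ or in $(a+\Delta,a+\Delta+b]$. A participant's list is unchanged across both periods with probability $J(a,b)^d$, and across $(0,t]$ with probability $(m_t^0)^d$. We show that we can arrange
$$|J-\tilde J|(a,b)\le\varepsilon\quad(A\le a,b\le A+\Delta),\qquad|m^0_t-\tilde m^0_t|\le\varepsilon\quad(A\le t\le2A+3\Delta),\tag{2}$$
where $\varepsilon=M^{-c}$ and $A=\Lambda\Delta$.

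With individual schedules, take $\Lambda=1$ and assign a group of participants to each $(a,b)$ and each $t$. Then (2) follows from $|x-y|^d\le|x^d-y^d|$ for $x,y\ge0$.

With equal spacing, use $a,b,t\in\{0,\Delta,\dots,K\Delta\}$, where $K=\lfloor c'L\rfloor$. If $p,q$ are the states of a stub chain at times 0 and $\Delta$, then $J(a,b)=E[p^aq^b]$. We therefore control the mixed moments of $(p^\Delta,q^\Delta)$ up to degree $K$ in each variable. For real $s\in[K/8,K/2]$, the degree-$K$ Taylor polynomial of $x^s$ at 1 has coefficients with absolute sum at most $C^K$. By the integral form of the remainder, its error on $[0,1]$ is at most
$$\Big|\binom{s-1}{K}\Big|\le\binom K{\lfloor s\rfloor}^{-1}\le2^{-\lfloor s\rfloor}.$$
For small $c'$, this gives (2) with $\Lambda=\lceil K/8\rceil$.

*Step 2: a square-integral bound.* Decomposing by the first and last break in the middle gap gives
$$J(a,b)=m^0_{a+\Delta+b}+\sum_{i+j<\Delta}f^0_{a+i+1}\,u_{\Delta-1-i-j}\,m_{b+j},\tag{3}$$
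where $i,j\ge0$. Put $\kappa=1$ for the fresh start. For the equilibrium start, put $\kappa=\rho/\tilde\rho$ and note that $f^0_{t+1}=\rho m_t$. In both cases (2) gives $\tilde m_t=\kappa m_t+O(\varepsilon)$ for $A\le t\le A+2\Delta$. Define
$$w_t=u_t-\kappa\tilde u_t,\qquad H(p)=\sum_{t<\Delta}w_tp^{\Delta-t},\qquad h(p,q)=\frac{H(p)-H(q)}{p-q}=\sum_{i+j<\Delta}w_{\Delta-1-i-j}\,p^iq^j.$$
Subtracting the two versions of (3), we obtain
$$\iint p^aq^b\,h(p,q)(1-p)\,W_0(dp)W(dq)=O(\Delta^2\varepsilon)\qquad(A\le a,b\le A+\Delta).$$
Take $(a,b)=(A+i,A+j)$, multiply by the coefficient of $p^iq^j$ in $h$, and sum. The result is
$$\iint(pq)^A\,h(p,q)^2(1-p)\,W_0(dp)W(dq)\le C\Delta^4\varepsilon.\tag{4}$$

*Step 3: extrapolation.* Fix $c_1\le\min\{1/(20e),(1-r)/2\}$, and set
$$k=\Big\lfloor\frac{\log(1/\varepsilon)}{20\log(10\Lambda)}\Big\rfloor,\qquad\delta=\frac{c_1k}\Delta,\qquad I=\Big[1-\frac{2\delta}\Lambda,\ 1-\frac\delta\Lambda\Big].$$
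On $I^2$ we have $(pq)^A\ge e^{-8c_1k}\ge\varepsilon^{1/20}$. By (1), the measure $(1-p)W_0(dp)W(dq)$ dominates $L^{-C}dp\,dq$ there. So (4) yields $q_0\in I$ such that $H-H(q_0)$ has root mean square at most $\varepsilon^{1/4}$ on $I$.

The coefficient of $y^j$ in $H(1+y)$ is at most $C\Delta^{j+1}/j!$ in absolute value. Truncating after degree $k$ therefore costs at most $C\Delta(e\Delta|y|/k)^k$ for $|y|\le2\delta$. Apply the polynomial inequalities to the truncation of $H-H(q_0)$, first on $I$ and then outside it. For $0\le y\le\delta$, they give
$$|H(1+y)|\le L^C(10\Lambda)^k\big(\varepsilon^{1/4}+(2ec_1/\Lambda)^k\big)+C\Delta\le L^C.$$
For $z=1/(1+y)$ with $\delta/2\le y\le\delta$, it follows that
$$|U(z)-\kappa\tilde U(z)|=\Big|z^\Delta H(1/z)+\sum_{t\ge\Delta}w_tz^t\Big|\le L^Cz^\Delta\le e^{-ck}.$$
Since $\tilde\Phi-\kappa\Phi=(1-z)\Phi\tilde\Phi\,(U-\kappa\tilde U)$, Lemma 2.3 applies with $n\asymp k^{3/2}/\sqrt\Delta$. Its bound on $\kappa-1$ controls $\rho-\tilde\rho$ in equilibrium. Finally, $k\asymp L$ for individual schedules and $k\asymp L/\log L$ for equal spacing. $\square$

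*Remark:* The second condition in (1) cannot be dropped. When $\Delta\ge2L$, Design 1 cannot distinguish $p\equiv0$ from $p\equiv1/2$, because some edge is seen twice with probability at most $MDT2^{-\Delta}+o(1)=o(1)$.

**Design 2:** We use the distribution of the number of new contacts.

**Theorem 2.5.** *Let $\Delta\le L^{1+2\alpha}$. In Design 2, accuracy $n_2$ is attainable with two equal windows common to all participants.*

*Proof:* Again assume $\Delta\ge L$. Let $Z_t$ be the number of breaks of a stub chain by time $t\in\{\Delta,2\Delta\}$. Consider the event that a participant retains at least $d-1$ initial contacts and has had exactly $j$ new ones by time $t$. Its probability is $(m_t^0)^d$ for $j=0$, and $d(m_t^0)^{d-1}P(Z_t=j)$ for $j\ge1$.

Since $m_t^0\ge L^{-C}$, the two laws of $Z_t$ are within $\varepsilon=M^{-1/4}$ in $\ell^1$. In equilibrium $EZ_t=\rho t$, so $|\rho-\tilde\rho|\le\varepsilon$. For either start, put
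$$\Psi_t(\omega)=\sum_{j\ge1}P(Z_t=j)(1-\omega)^{-j}.$$
Then $|\Psi_t-\tilde\Psi_t|\le\varepsilon$ when $\operatorname{Re}\omega\le0$. Because $\sum_tP(Z_t=j)z^t=F^0F^{j-1}\Phi$, integration around a small circle gives
$$\Psi_t(\omega)=\frac1{2\pi i}\oint\frac{F^0(z)\Phi(z)}{(1-z)\Phi(z)-\omega}\,\frac{dz}{z^{t+1}}.$$

*Step 1: isolating a pole.* Let $\delta=c_2(L/\Delta)^{1/\alpha}$ with $c_2$ small. Take $\omega=\xi(i+\zeta)$, where $1/\Delta\le\xi\le\delta$ and $|\zeta|\le1/4$. By Lemma 2.1, any zero of the denominator in $\mathcal D$ lies within $C\xi$ of 1. In that region the denominator equals $(1-z)/\rho-\omega+O(\xi^\alpha)$. Rouché's theorem gives exactly one zero, which is simple:
$$z(\omega)=1-\rho\omega+O(\xi^\alpha).$$
The denominator has modulus at least $c\xi$ on $\partial\mathcal D$. Moving the contour there gives
$$\Psi_t(\omega)=A(\omega)z(\omega)^{-t}+I_t(\omega).$$
Here $A=1+O(\xi^{\alpha-1})$, by Lemma 2.1 and Cauchy's estimate for the derivative of the denominator. The boundary integral $I_t$ is analytic in $\zeta$. Since $|z|\ge e^{c|z-1|}$ on $\partial\mathcal D$, it satisfies $|I_t|\le C/(\xi t)\le C$.

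*Step 2: removing the boundary integral.* When $\operatorname{Re}\zeta\le-1/8$, we have $|z(\omega)|\ge1+c\xi$ in both models. Hence $|I_t-\tilde I_t|\le\varepsilon+Ce^{-c\xi\Delta}$ there. Propagating smallness to $\zeta=0$ shows that, at $\omega=i\xi$,
$$|Az^{-t}-\tilde A\tilde z^{-t}|\le C(\varepsilon^c+e^{-c\xi\Delta}).$$
At this point $|z|^{-t}\ge e^{-C\xi^\alpha\Delta}$, and $\xi^\alpha\Delta\le\min(c_2^\alpha L,\ c_2^{\alpha-1}\xi\Delta)$. Thus, for small $c_2$, the relative difference between the pole terms is $O(e^{-c\min(L,\xi\Delta)})$. Dividing the terms for $2\Delta$ by those for $\Delta$ gives
$$(\tilde z/z)^\Delta=1+O(e^{-c\min(L,\xi\Delta)}).\tag{5}$$

*Step 3: choosing the root.* Fix a large constant $C'$. For $C'/\Delta\le\xi\le\delta$, equation (5) places $\Delta\log(\tilde z/z)$ within $1/10$ of $2\pi ij$ for an integer $j$. By continuity, $j$ does not depend on $\xi$. At $\xi=C'/\Delta$ and $\xi=2C'/\Delta$,
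$$\Delta\log(\tilde z/z)=i(\rho-\tilde\rho)\xi\Delta+O(\Delta^{1-\alpha}).$$
The second value is twice the first up to $o(1)$, which forces $j=0$.

Consequently $|z-\tilde z|\le e^{-cL}$ for $\delta/2\le\xi\le\delta$. We have $F(z)=1-i\xi=\tilde F(\tilde z)$, and $\tilde F$ has bounded derivative near $\tilde z$. So $|\Phi-\tilde\Phi|\le e^{-cL}$ along the curve $z(i\xi)$, $\delta/2\le\xi\le\delta$. Lemma 2.3 applies with $n\asymp L\sqrt\delta\asymp n_2$. $\square$

**Design 3:** When a pair separates, its two stubs are freed at the same unobserved time. This common starting time allows their subsequent lifetimes to be compared.

**Theorem 2.6.** *There is $c_3>0$ such that, in Design 3, accuracy $L$ is attainable for every $\Delta\le M^{c_3}$ with a common, equally spaced schedule. The bound on $\hat\rho-\rho$ holds for both starts.*

*Proof:* By merging windows, assume $M^{c_3}\le\Delta\le2M^{c_3}$. Put $a=\Delta^4$, so that $2a+\Delta\le T$ for small $c_3$. A fraction at least $1/(2B)$ of all stubs belongs to nodes of degree at most $2B$. With probability $1-o(1)$, at least $cM$ pairs therefore have the same degrees $(d,d')$, both at most $2B$.

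*Step 1: mean absolute differences.* For integers $0\le y,y'\le L$, consider the following event up to time $2a+\Delta$. The edge joining the pair breaks in $(a,a+\Delta]$, and their other initial edges persist. The two nodes have $y+1$ and $y'+1$ new contacts in that window, and none afterwards.

Let $S_y$ and $S'_{y'}$ be independent sums of $y$ and $y'$ lifetimes with law $f$. The event has probability
$$\Pi(y,y')=(m^0_{2a+\Delta})^{d+d'-2}\sum_{t=0}^{\Delta-1}f^0_{a+\Delta-t}\,\psi_y(t)\psi_{y'}(t),\qquad\psi_y(t)=E[m_{a+t-S_y};\,S_y\le t].$$
The sequence $m_t$ is decreasing and log-convex. For $0\le s\le\Delta$, Lemma 2.1 gives $1\ge m_{a+s}/m_a\ge m_a^{s/a}\ge1-\Delta^{-2}$. The same holds for the sequence $f^0_{t+1}$. Therefore
$$\Delta\frac{\Pi(y,y')}{\Pi(0,0)}=\sum_{t<\Delta}P(S_y\vee S'_{y'}\le t)+O(\Delta^{-1})=\Delta-E(S_y\vee S'_{y'})+O(L^2\Delta^{1-\alpha}),$$
where the last step uses $ES_y^\alpha\le2By^\alpha$.

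We have $\Pi(0,0)\ge\Delta^{-C}$, with $C$ independent of $c_3$. For small $c_3$, the expected maxima under the two laws thus agree within $M^{-c}$. Since $|x-x'|=2(x\vee x')-x-x'$, all the numbers $E|S_y-S'_{y'}|$ agree within $\varepsilon=M^{-c}$. The case $(y,y')=(1,0)$ controls $1/\rho$.

*Step 2: a moment problem.* Write $F(e^{i\phi})=\chi(\phi)+i\upsilon(\phi)$ for $0<\phi<\pi$. Then
$$\chi=W\Big[\frac{(1-p)(\cos\phi-p)}{1+p^2-2p\cos\phi}\Big],\qquad\upsilon=W\Big[\frac{(1-p)\sin\phi}{1+p^2-2p\cos\phi}\Big]>0,$$
and differentiation gives $\chi'\le-c\sin\phi$. Integrating the Fejér kernel shows that
$$E|S_y-S'_{y'}|=\frac1\pi\int_0^\pi\frac{1-\operatorname{Re}(F^y\bar F^{y'})}{1-\cos\phi}\,d\phi.\tag{6}$$
For $j\in\{0,1\}$ and $-1\le x<1$, define
$$\Gamma_j(x)=\int_{\{\chi\le x\}}\frac{\upsilon^{2j}\,d\phi}{1-\cos\phi}.$$
By Fubini's theorem,
$$\int_{-1}^1kx^{k-1}\Gamma_j(x)\,dx=\int_0^\pi\frac{(1-\chi^k)\upsilon^{2j}}{1-\cos\phi}\,d\phi.$$
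In particular, $\int\Gamma_j\le\pi/\rho$. The numerator on the right is a real polynomial in $F,\bar F$ of degree $k+2j$, whose coefficients have sum zero and absolute sum at most 2. By (6), the moments of $\Gamma_j-\tilde\Gamma_j$ of order at most $L-3$ are bounded by $2\pi\varepsilon$.

*Step 3: inversion.* We have $\chi(\rho/2)\ge1/2$ and $\chi(\pi/2)\le0$, so the zero of $\chi$ lies in $[\rho/2,\pi/2]$. Near this interval, $\chi$ and $\upsilon$ have bounded analytic extensions and $|\chi'|\ge c$. The inverse $\phi(x)$ of $\chi$, and hence each $\Gamma_j$, extends analytically and boundedly to a disc $|x|\le c_0$ that is the same for all laws in $\mathcal W$.

The Cauchy transform $\int_{-1}^1(\Gamma_j-\tilde\Gamma_j)(x)(x-\zeta)^{-1}dx$ is $O(\varepsilon+2^{-L})$ for $|\zeta|\ge2$. Deforming the path along either semicircle $|x|=c_0$ continues it boundedly, from above and from below, to $|\zeta|<c_0/2$. Propagation of smallness bounds both continuations by $M^{-c}$ on $|\zeta|\le c_0/4$. Their difference is $\pm2\pi i(\Gamma_j-\tilde\Gamma_j)$. Thus $\Gamma_j-\tilde\Gamma_j$ and its derivative are $O(M^{-c})$ on $[-c_0/8,c_0/8]$. On this interval,
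$$\Gamma_0(x)=\cot\frac{\phi(x)}2,\qquad\Gamma_0'(x)\ge c,\qquad F(e^{i\phi(x)})=x+i\sqrt{\Gamma_1'(x)/\Gamma_0'(x)}.$$
So both $\phi(x)$ and $F(e^{i\phi(x)})$ agree under the two laws within $M^{-c}$. Since $\tilde F$ is $B$-Lipschitz on the unit circle, $|\Phi-\tilde\Phi|\le M^{-c}$ on an arc whose length and distance from 1 are at least $c$. Apply Lemma 2.3 with $\delta=(1-r)/2$. $\square$

*Remark:* Complete network data contain a cohort of $M=\lfloor N^{1/3}\rfloor$ nodes together with its partners. Under our degree assumptions, the three theorems therefore apply to complete networks with $L\asymp\log N$.

## 3 Limits of Inference

We now construct two laws that a study cannot distinguish. They differ only on short-lived edges and share many moments of $\theta=1/(1-p)$. For $\Theta\ge7$ and an integer $k$ with $\nu:=k/\sqrt\Theta\ge10$, put
$$\Omega(\theta)=(\theta-1)(\theta-2)(\theta-3)(\theta-4)\,\mathsf T_k\big(1-2(\theta-5)/\Theta\big).$$
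Let $\sigma$ be the signed measure with mass $c_*/\Omega'(\theta)$ at $p=1-1/\theta$ for each zero $\theta$ of $\Omega$, where $c_*$ is a small absolute constant.

**Lemma 3.1.** *The measure $\sigma$ is supported on $1\le\theta\le\Theta+5$, annihilates polynomials in $\theta$ of degree at most $k$, and satisfies*
$$|\sigma|[\theta^2]\le1,\qquad\sigma\Big[\frac1{\theta+v}\Big]=-\frac{c_*}{\Omega(-v)}.\tag{7}$$
*Moreover, $\sigma[h]\ge c/\nu$ for some 1-Lipschitz function $h$ of $p$.*

*Proof:* The identity in (7) is the partial fraction expansion of $1/\Omega$. Expanding it at infinity gives the vanishing moments.

At the zeros $1,2,3,4$ we have $|\Omega'|\ge1$. The other zeros are $\theta_j=5+\Theta\sin^2\phi_j$, where $\phi_j=(2j-1)\pi/(4k)$ and $1\le j\le k$. They satisfy
$$\theta_j\asymp1+\frac{j^2}{\nu^2},\qquad\frac1{|\Omega'(\theta_j)|}\asymp\frac{\Theta\sin2\phi_j}{k\theta_j^4}\le\frac{Cj}{\nu^2\theta_j^4}.$$
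The sum $\sum_jj\nu^{-2}(1+j^2/\nu^2)^{-2}$ is bounded, which proves the moment bound.

For $\nu/2\le j\le\nu$, both the absolute mass of the atom and its distance in $p$ to the neighboring atoms are of order $1/\nu$. Let $h$ consist of disjoint tents of height $c/\nu$ at these atoms, with matching signs. $\square$

**Theorem 3.2.** *Consider Design $i\in\{1,2,3\}$ with either start and any $\Delta$, and let $n=\max(n_i,1)$. There are $W^+,W^-\in\mathcal W$ with the same $\rho$ such that*
$$d_1(W^+,W^-)\ge c/n,\qquad|m_1^+-m_1^-|\ge ce^{-Cn},$$
*while the two laws of the data are at total variation distance $o(1)$ for every choice of schedules.*

*Proof:* Decreasing $\Delta$ only enlarges the set of schedules, so we may assume $n_i\ge1$. Put $\lambda=10L/\Delta$ and
$$\vartheta=\min\{1/100,\ (C_1\lambda)^{1/a}\},$$
where $a=1$ in Design 1 and $a=\alpha$ in Design 2. In Design 3, put $\vartheta=1/100$. Apply Lemma 3.1 with $\Theta=1/(8\vartheta)-5$ and $k=\lceil C_2L\rceil$. Here $C_1\ge10$ and then $C_2$ are chosen large, and $\nu\asymp C_2n$.

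Write $\sigma=\sigma^+-\sigma^-$. Let $W^\pm$ be the sum of $(1-p)^2dp$, an atom of mass $\vartheta^\alpha$ at $1-\vartheta$, the measure $\sigma^\pm$, and an atom at 0 carrying the remaining mass. These laws belong to $\mathcal W$, with $W^\pm[\theta^\alpha]\le4$ and $W^+-W^-=\sigma$. They have the same $\rho$ because $\sigma[\theta]=0$. The separations follow from Lemma 3.1, using $v=0$ in (7) and
$$\mathsf T_k\big(1+2(5+v)/\Theta\big)=\cosh\Big(2k\operatorname{arcsinh}\sqrt{(5+v)/\Theta}\Big).\tag{8}$$
By Lemma 2.2, it remains to compare the records of the stub chains.

*Case 1: $\vartheta=1/100$.* For $|z|<1$, put $v=z/(1-z)$. Then $\operatorname{Re}v>-1/2$ and $F_p(z)=v/(\theta+v)$. By (7), $|F^+-F^-|\le C/\mathsf T_k(1+9/\Theta)\le Ce^{-ck}$. Thus the probabilities $f_t$ differ by $O(e^{-ck})$, and the probabilities $f_t^0$ with $t\le T$ differ by $O(Te^{-ck})$. All tracked break times up to $T$ can be coupled with failure probability $O(MDT^2e^{-ck})=o(1)$.

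*Case 2: $\vartheta^a=C_1\lambda$.* Only Designs 1 and 2 remain, and $\lambda\le\vartheta/10$. The record $y$ of a stub in a window is the indicator of a break in Design 1, and the number of breaks in Design 2. For a window of length $g\in[\Delta,T]$ and a function $0\le h\le1$, let $Q_{g,y}h(p)$ be the expectation of $h$ at the end of the window, restricted to record $y$, starting from $p$. Then $Q_{g,0}h=p^gh$, and for $y\ge1$,
$$Q_{g,y}h(p)=\frac1{2\pi i}\oint F_p(z)\,V_y(z)\,\Phi_{hW}(z)\,\frac{dz}{z^{g+1}}.\tag{9}$$
Here $V_1=U$ in Design 1, and $V_y=F^{y-1}$ in Design 2.

*The contour.* Integrate over the boundary of
$$\{|z|<1-1/M\}\cup\{|z|<e^\lambda,\ |\arg z|>\vartheta\}.$$
The closure of this region lies in $\mathcal D$, at distance at least $1/M$ from 1. By Lemma 2.1, $|F_p|+|\Phi_{hW}|\le C$ and $|U|\le CM$ there. On the outer arc, $|z|^{-g}\le M^{-10}$. On the rest of the contour, which we call the inner part, $|z|^{-g}\le C$ and $|1/z-1|\le2\vartheta$.

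In Design 2 we also need $|F^\pm|\le1$ on the contour. This is clear for $|z|\le1$. For $|z|>1$, use $F_p=(1-p)/(1/z-p)$. The bounds $|1/z-p|\ge1-p-\lambda$ and $|F_p|\le C$ imply $|F_p|\le1+C\lambda\theta$. At $p=1-\vartheta$ we have $|1/z-p|^2\ge(0.9\vartheta)^2+0.9\vartheta^2$, so $|F_p|\le4/5$. Hence $|F^\pm|\le1+C\lambda-\vartheta^\alpha/5\le1$ for large $C_1$.

*One window.* Call $h$ *regular* if, on the support of $\sigma$, it is within $CM^{-8}$ of a function of $\theta$ that is analytic and bounded by $CM^2$ on $|\theta|\le1/(4\vartheta)$. For $z$ on the inner part, $F_p(z)=(1+\theta(1/z-1))^{-1}$ is analytic and bounded by 2 on this disc. Also $p^g\le e^{-8\vartheta\Delta}\le M^{-10}$ on the support of $\sigma$. It follows from (9) that $\sum_yQ^+_{g,y}h_y$ is regular for arbitrary functions $0\le h_y\le1$. Constants in $[0,1]$ are regular too.

The support of $\sigma$ lies in the disc of half that radius. Truncating Taylor series at degree $k$ therefore gives
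$$|\sigma[h\psi]|\le CM(M^{-8}+M^22^{-k})\le CM^{-7}\tag{10}$$
for regular $h$, when $\psi$ is any of $1$, $\theta$, $F_p(z)$ or $1/(1-zp)=\theta F_p(z)/z$, with $z$ on the inner part. Hence, on the inner part,
$$|\Phi_{hW^+}-\Phi_{hW^-}|\le CM^{-7},\qquad|V_y^+-V_y^-|\le CM^2|F^+-F^-|\le CM^{-5}.$$
By (9), $|(Q^+_{g,y}-Q^-_{g,y})h|\le CM^{-5}$ everywhere for regular $h$. Since $W_0^+-W_0^-$ equals $\sigma$ or $\rho\theta\sigma$, (10) also gives $|(W_0^+-W_0^-)[h]|\le CM^{-7}$.

*All windows.* Fix any event determined by a stub's full record. Change $W^+$ to $W^-$ first in the initial law, and then one window at a time, in chronological order. At each change, the future is still governed by $W^+$. The conditional probability of the event, given the record so far and the current state, is therefore a regular function of that state.

The earlier records have total probability 1, and a window has at most $T$ nonzero records. Each change thus alters the probability by at most $CTM^{-5}$. Summing over at most $T+1$ changes and $MD$ independent stubs bounds the total variation distance by $O(DT^2M^{-4})=o(1)$. $\square$

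By Theorem 3.2, every estimator errs by at least half the stated separation with probability at least $1/2-o(1)$ under one of the two laws. Together with Section 2.2, this proves the following result.

**Corollary 3.3.** *Under the assumptions of Section 2.1, with the best choice of schedules, the minimax Wasserstein error in probability is of order $\min(1,1/n_i)$ in Designs $i=1,2$. Uniformly consistent estimation of $W$, or of its mean, is possible if and only if $\Delta=o(L^3)$ in Design 1, and if and only if $\Delta=o(L^{1+2\alpha})$ in Design 2. In Design 3 the minimax Wasserstein error is of order $1/L$ for all $1\le\Delta\le M^{c_3}$.*

## 4 Reproductive Number for the SIR Process

We use the conventions of [1], which builds on [20]. Starting in the step in which it is infected, a node transmits along each edge with probability $\beta\in(0,1)$ per step, and then recovers with probability $\gamma\in(0,1)$.

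In the early-stage branching approximation, every contact other than the infector is susceptible. The remaining stubs of a newly infected node are independent stub chains in equilibrium. Their mean number is the mean excess degree $\eta>0$, which we take to be fixed and known. With heterogeneous persistence, an infection has a type, namely the persistence of the edge that caused it. We define $R_*$ as the spectral radius of the resulting mean offspring operator [21].

Put $z_1=1-\gamma$, $z_2=(1-\beta)(1-\gamma)$ and $\Phi_j=\Phi(z_j)$. Take $r\ge z_1$. Constants may now also depend on $\beta,\gamma,\eta$.

**Proposition 4.1.** *The reproductive number $R_*$ is the larger eigenvalue of*
$$\begin{pmatrix}\dfrac{\eta\beta}{1-z_2}\Big(1+\dfrac{\beta z_1\rho\Phi_2}{\gamma}\Big)&\dfrac{\eta\beta z_1\rho\Phi_2}{\gamma^2\Phi_1}\\[3mm]\beta\Phi_2&\dfrac{(1-z_2)\Phi_2}{\gamma\Phi_1}-1\end{pmatrix}.$$

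*Proof:* An edge of persistence $q$ transmits before breakage or recovery with probability $\tau(q)=\beta/(1-z_2q)$. A stub starting in state $p$ acquires on average $h(p)=F_p(z_1)U(z_1)=F_p(z_1)/(\gamma\Phi_1)$ new edges during the infectious period. In equilibrium this mean is $\sum_{t\ge1}\rho z_1^t=\rho z_1/\gamma$.

The mean offspring measure of type $p$ is therefore $\mathcal A+h(p)\mathcal B$, where
$$\mathcal A(dq)=\eta\,\tau(q)\Big(W^{\rm eq}+\frac{\rho z_1}\gamma W\Big)(dq)=\frac{\eta\rho(1-z_1q)}{\gamma(1-q)}\tau(q)W(dq),\qquad\mathcal B(dq)=\tau(q)W(dq).$$
The operator has rank at most two. Its nonzero eigenvalues are those of the matrix with rows $(\mathcal A[1],\mathcal A[h])$ and $(\mathcal B[1],\mathcal B[h])$. Partial fractions give the stated entries. $\square$

*Remark:* For constant persistence $p$, this gives $R_*=\tau(p)[(1-\gamma)(1-p)+\eta(1-p+\gamma p)]/\gamma$, which is the formula in [1].

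**Theorem 4.2.** *Assume the setting of Section 2.1 with the equilibrium start. Consider Design $i$, with $\Delta\le M^{c_3}$ if $i=3$, and let $n=\max(n_i,1)$. With the best choice of schedules, the minimax error in probability for $R_*$ lies between $ce^{-Cn}$ and $Ce^{-cn}$. Thus $R_*$ has the consistency thresholds of Corollary 3.3 in Designs 1 and 2, and is estimable with error $M^{-c}$ in Design 3.*

*Proof:* On the box $(\rho,\Phi_1,\Phi_2)\in[1/B,1]\times[1,B]^2$, the off-diagonal entries of the matrix are bounded away from zero. Its larger eigenvalue is therefore smooth there. The upper bound follows by substituting the estimators of Section 2.2, and is trivial when $n_i<1$.

Every entry has positive derivative in $\Phi_2$, so $\partial R_*/\partial\Phi_2\ge c$ on the box. The laws in Theorem 3.2 have the same $\rho$, and hence
$$|R_*^+-R_*^-|\ge c|\Phi_\sigma(z_2)|-C|\Phi_\sigma(z_1)|.$$
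By (7), $\Phi_\sigma(z)=c_*v/((1-z)\Omega(-v))$ with $v=z/(1-z)$. Since $0<z_2<z_1$, equation (8) gives
$$|\Phi_\sigma(z_2)|\ge ce^{-C\nu},\qquad|\Phi_\sigma(z_1)|\le Ce^{-c\nu}|\Phi_\sigma(z_2)|,$$
with constants independent of $C_2$. Choosing $C_2$ large makes the term at $z_2$ dominate. Thus $|R_*^+-R_*^-|\ge ce^{-Cn}$, and Theorem 3.2 completes the proof. $\square$

## 5 Discussion and Conclusion

For cohorts in a TCM with long-lived ties, we found the sampling interval at which the fine-scale dynamics and the reproductive number cease to be estimable. It is of order $\log^3M$ for snapshots and $\log^{1+2\alpha}M$ for aggregated windows, which is $\log^5M$ when $\alpha=2$. Gaps up to order $\log M$ do not change the Wasserstein rate. Four snapshots or two windows per participant already attain the optimal rate, so further observations at the same granularity cannot improve it within the study lengths considered.

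The results also show that whom a study enrolls can matter more than how often it observes them. Recruiting one initial contact per participant at most doubles the cohort, yet it makes polynomially long aggregation windows usable.

These results are asymptotic, and we have not optimized the constants or developed a numerical implementation. For a common, equally spaced snapshot schedule, our necessary and sufficient conditions on $\Delta$ differ by a factor of $(\log\log M)^3$. The best exponent in Design 3 is unknown. The thresholds of Designs 1 and 2 concern small cohorts and need not hold for complete networks, as Theorem 2.6 shows for aggregated data. The threshold for complete snapshots remains open, as does the extension to node-level persistence.
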